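# A short proof of Hansen's criteria for geometric ergodicity of the local linearization scheme

Claude

*Autonomous unpublished manuscript*

The local linearization of the Langevin diffusion on $\mathbb{R}^k$ with a twice continuously differentiable potential $H$ is considered. Suppose that, outside a compact set, $\nabla^2H$ is uniformly positive definite and $\nabla^2H(x)^{-1}\nabla H(x)=c(x)x+o(|x|)$, where the scalar $c(x)$ stays in a compact subset of $]0,2[$. We show that the scheme is then geometrically ergodic for every time-step. This contains both general criteria of Hansen (2003) and yields his theorem on potentials with a polynomial leading term. The proof consists of one eigenvalue bound and one integral estimate, and it quotes no ergodic theorem for Markov chains.

*Keywords:* geometric drift; geometric ergodicity; Harris' theorem; Langevin diffusions; local linearization

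## 1. Introduction

This paper concerns the long-run behaviour of a discretization of the stochastic differential equation

$$
\mathrm{d}X(t)=-\nabla H(X(t))\,\mathrm{d}t+\sigma\,\mathrm{d}B(t),\tag{1}
$$

driven by a Brownian motion $B$ in $\mathbb{R}^k$. When $\nabla H$ grows quickly, the Euler scheme can be transient even though the diffusion is geometrically ergodic (Roberts and Tweedie 1996; Mattingly *et al.* 2002). One remedy is local linearization (Ozaki 1992; Biscay *et al.* 1996), whose stability was studied, mainly in dimension one, by Stramer and Tweedie (1999). Later work includes error bounds for small time-steps and strongly convex potentials (Dalalyan 2017) and higher-order variants of the scheme (Durmus *et al.* 2017).

Hansen (2003, Theorems 4.3 and 4.5) gave two criteria under which the multivariate scheme is geometrically ergodic for all time-steps. Both require the Hessian to be uniformly positive definite at infinity and the Newton step $\nabla^2H(x)^{-1}\nabla H(x)$ to be asymptotically a suitable positive multiple of $x$. He applied the first to a polynomial class of potentials in his Theorem 4.10. The two criteria have separate proofs, the second of them a sketch, and both rely on Theorem 15.0.1 of Meyn and Tweedie (1993).

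We will obtain both criteria from a single statement, Theorem 4.1, whose proof rests on two observations. First, up to $o(|x|)$ the mean of one step is a symmetric matrix applied to $x$, so the drift inequality can be read off from eigenvalues. Second, subtracting one fixed function from the transition density, at every starting point, leaves a kernel of weighted norm less than one. Banach's fixed point theorem then finishes the argument. The second step is a shortened form of the proofs of Harris' theorem by Hairer and Mattingly (2011) and Cañizo and Mischler (2023). Section 5 gives a detailed comparison and the sources of the ideas used.

## 2. The Langevin diffusion and its local linearization

Throughout, $H:\mathbb{R}^k\to\mathbb{R}$ is twice continuously differentiable, and $\sigma>0$ and $h>0$ are arbitrary. We write $A(x)=\nabla^2H(x)$, and $\lambda_{\min}(x)$ is the least eigenvalue of $A(x)$. Matrices carry the Euclidean operator norm, and all $o$- and $O$-terms refer to $|x|\to\infty$.

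Replacing $\nabla H$ in (1) by its first-order Taylor polynomial at the starting point $x$ gives a linear equation. The law of its solution at time $h$ defines the scheme.

**Definition 2.1.** *The local linearization with time-step $h$ is the Markov kernel $Q(x,\cdot)=N(\xi(x),\Sigma(x))$, where*

$$
\xi(x)=x-\int_0^h e^{-sA(x)}\,\mathrm{d}s\;\nabla H(x),\qquad
\Sigma(x)=\sigma^2\int_0^h e^{-2sA(x)}\,\mathrm{d}s.\tag{2}
$$

Both maps are continuous. Moreover, $\Sigma(x)$ is positive definite for every $x$, since the exponential of a symmetric matrix is positive definite.

We use the drift function

$$
V(x)=1+|x|^2,
$$

which is Hansen's $V_2$. The definitions of weighted norms, geometric drift and $V$-geometric ergodicity are recalled in the Appendix.

## 3. Geometric ergodicity of Gaussian kernels

The following statement is a known special case of Harris' theorem. We give a direct proof.

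**Theorem 3.1.** *Let $P$ be a Markov kernel on $\mathbb{R}^k$ such that $P(x,\cdot)$ is Gaussian, with mean and positive definite covariance matrix depending continuously on $x$. If*

$$
PV\leqslant aV+b\tag{3}
$$

*for some $a\in\,]0,1[$ and $b>0$, then $P$ has a unique invariant probability measure $\pi$. Furthermore, $\pi(V)<\infty$ and $P$ is $V$-geometrically ergodic.*

**Proof.** Fix $\beta\in\,]a,1[$ and consider the compact set $C=\{x:(\beta-a)V(x)\leqslant 2b\}$. The transition density $q(x,y)$ of $P$ is continuous and strictly positive. Hence, for small $\varepsilon>0$, the function $m(y)=\varepsilon 1_{\{|y|\leqslant1\}}$ satisfies

$$
m\leqslant q(x,\cdot)\ \text{ for all }x\in C,\qquad \int mV\,\mathrm{d}y\leqslant b .
$$

Choose $L\geqslant0$ so that the weight $W=V+L$ has $\int mW\,\mathrm{d}y=b$. By (3), $PW\leqslant aV+L+b$, and therefore

$$
\int|q(x,y)-m(y)|\,W(y)\,\mathrm{d}y\leqslant
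\begin{cases}
PW(x)-b\leqslant aV(x)+L, & x\in C,\\[2pt]
PW(x)+b\leqslant aV(x)+L+2b, & x\notin C.
\end{cases}
$$

By the choice of $C$, both bounds are at most $\beta V(x)+L$. Since $V\geqslant1$, this is at most $\rho W(x)$ with $\rho=(\beta+L)/(1+L)<1$. Thus

$$
\int|q(x,y)-m(y)|\,W(y)\,\mathrm{d}y\leqslant\rho W(x)\qquad\text{for all }x.\tag{4}
$$

The probability measures that integrate $V$ form a complete metric space under $\|\cdot\|_W$, and by (3) the map $\mu\mapsto\mu P$ takes this space into itself. If $\mu$ and $\nu$ belong to it, then $\mu-\nu$ has total mass zero, so $\mu P-\nu P$ has density

$$
y\mapsto\int\big(q(x,y)-m(y)\big)\,(\mu-\nu)(\mathrm{d}x).
$$

Tonelli's theorem and (4) give

$$
\|\mu P-\nu P\|_W\leqslant\rho\,\|\mu-\nu\|_W .
$$

By Banach's fixed point theorem there is an invariant probability measure $\pi$ with $\pi(V)<\infty$. As $V\leqslant W\leqslant(1+L)V$,

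$$
\|P^n(x,\cdot)-\pi\|_V\leqslant\rho^n\|\delta_x-\pi\|_W\leqslant\big(1+L+\pi(W)\big)V(x)\rho^n .
$$

Finally, if $\pi'$ is any invariant probability measure and $E$ is a Borel set, bounded convergence gives $\pi'(E)=\int P^n(x,E)\,\pi'(\mathrm{d}x)\to\pi(E)$. Hence $\pi'=\pi$. □

## 4. Geometric ergodicity of the linearized chain

We can now prove the main result.

**Theorem 4.1.** *Let $H$ be twice continuously differentiable. Suppose that there are constants $\alpha>0$ and $\delta\in\,]0,1]$ and a real function $c$ such that*

$$
\lambda_{\min}(x)\geqslant\alpha,\qquad \delta\leqslant c(x)\leqslant2-\delta
$$

*outside a compact set, and*

$$
\nabla^2H(x)^{-1}\nabla H(x)=c(x)x+o(|x|).\tag{5}
$$

*Then, for all $h,\sigma>0$, the kernel $Q$ has $V$-geometric drift towards a compact set, has a unique invariant probability measure and is $V$-geometrically ergodic.*

**Proof.** Let $|x|$ be large and put $t=1-e^{-h\alpha}\in\,]0,1[$. The symmetric matrix $T(x)=I-e^{-hA(x)}$ has its eigenvalues in $[t,1]$, so $\|T(x)\|\leqslant 1$. Since $\int_0^he^{-sA(x)}\mathrm{d}s=T(x)A(x)^{-1}$, equations (2) and (5) give

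$$
\xi(x)=\big(I-c(x)T(x)\big)x+o(|x|).\tag{6}
$$

The symmetric matrix $I-c(x)T(x)$ has its eigenvalues in $[-(1-\delta),\,1-\delta t]$, so its norm is at most $1-\delta t$. Also $\operatorname{tr}\Sigma(x)\leqslant k\sigma^2h$, because $A(x)$ is positive definite. Consequently

$$
QV(x)=1+|\xi(x)|^2+\operatorname{tr}\Sigma(x)\leqslant(1-\delta t)^2|x|^2+o(|x|^2).
$$

Fix $a$ with $(1-\delta t)^2<a<1$. Then $QV\leqslant aV$ outside some closed ball $D$, and on $D$ the continuous function $QV$ is bounded by some $b>0$. Thus $QV\leqslant aV+b1_D$. This is the asserted drift, and Theorem 3.1 gives the rest. □

Hansen's two criteria are special cases. We state them with his notion of asymptotic homogeneity written out.

**Corollary 4.2** (Hansen 2003, Theorems 4.3 and 4.5). *Let $H$ be twice continuously differentiable, and suppose that*

$$
\left|\frac{\nabla^2H(x)^{-1}\nabla H(x)}{|x|}-c_0\!\left(\frac{x}{|x|}\right)\frac{x}{|x|}\right|\to0\qquad\text{as }|x|\to\infty
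$$

*for some function $c_0:S^{k-1}\to\mathbb{R}$ with $\inf c_0>0$. Suppose also that one of the following holds:*

(i) $\liminf_{|x|\to\infty}\lambda_{\min}(x)>0$ *and* $\sup c_0\leqslant1$;

(ii) $\lambda_{\min}(x)\to\infty$ *as* $|x|\to\infty$, *and* $\sup c_0<2$.

*Then, for all $h,\sigma>0$, the kernel $Q$ has $V$-geometric drift towards a compact set and is $V$-geometrically ergodic.*

**Proof.** Apply Theorem 4.1 with $c(x)=c_0(x/|x|)$ and $\delta=\min\{\inf c_0,\,2-\sup c_0\}$. □

**Example 4.3.** Theorem 4.1 covers more potentials than the corollary, and the constant 2 in it cannot be increased. To see this, take $k=1$ and $H(x)=\kappa x^2/2-\cos x$ with $\kappa>1$. Then $H''(x)=\kappa+\cos x\geqslant\kappa-1$ and

$$
\frac{H'(x)}{H''(x)}=c(x)x+O(1),\qquad c(x)=\frac{\kappa}{\kappa+\cos x}\in\left[\frac{\kappa}{\kappa+1},\frac{\kappa}{\kappa-1}\right].
$$

For $\kappa>2$ the theorem applies. The corollary does not, because $c(x)$ has no limit as $x\to+\infty$.

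For $1<\kappa<2$, at every point with $\cos x=-1$ we have

$$
\xi(x)=\left(1-\frac{\kappa}{\kappa-1}\big(1-e^{-h(\kappa-1)}\big)\right)x .
$$

If $h$ is large, the factor in front of $x$ is less than $-1$. Then $QV>V$ on an unbounded set, and $Q$ has no $V$-geometric drift towards a compact set. Here $\sup c=\kappa/(\kappa-1)$ can be made arbitrarily close to 2.

### 4.1. Potentials with a polynomial leading term

It remains to recover Hansen's application of his criteria.

**Definition 4.4.** *For an integer $d\geqslant2$, the class $\mathcal{P}_d^+$ consists of the sums $H=p+r$ in which $p$ is a homogeneous polynomial of degree $d$ with $\nabla^2p(x)$ positive definite for $x\neq0$, and $r$ is twice continuously differentiable with $\|\nabla^2r(x)\|=o(|x|^{d-2})$.*

The origin is excluded because $\nabla^2p(0)=0$ when $d>2$.

**Theorem 4.5** (Hansen 2003, Theorem 4.10). *If $H\in\mathcal{P}_d^+$, then $Q$ is $V$-geometrically ergodic for all $h,\sigma>0$.*

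**Proof.** By homogeneity and compactness of the unit sphere, there is a $\gamma>0$ such that $\nabla^2p(x)\geqslant2\gamma|x|^{d-2}I$ for $x\ne0$. Hence, for large $|x|$,

$$
\lambda_{\min}(x)\geqslant\gamma|x|^{d-2}\geqslant\gamma.\tag{7}
$$

Given $\eta>0$, choose $R>0$ with $\|\nabla^2r(y)\|\leqslant\eta|y|^{d-2}$ for $|y|\geqslant R$. Integration along rays gives

$$
|\nabla r(x)|\leqslant\max_{|y|=R}|\nabla r(y)|+\eta|x|^{d-1}\qquad\text{for }|x|\geqslant R,
$$

so $\nabla r(x)=o(|x|^{d-1})$. Euler's identity $\nabla^2p(x)x=(d-1)\nabla p(x)$ now yields

$$
\nabla H(x)-\frac{A(x)x}{d-1}=\nabla r(x)-\frac{\nabla^2r(x)x}{d-1}=o(|x|^{d-1}).
$$

Multiply by $A(x)^{-1}$, whose norm is at most $\gamma^{-1}|x|^{2-d}$ by (7). This gives (5) with $c\equiv1/(d-1)$, and Theorem 4.1 applies with $\alpha=\gamma$ and $\delta=1/(d-1)$. □

## 5. Relation to earlier proofs

We know of no earlier proof of the multivariate criteria other than that of Hansen (2003). The shortest route we can assemble from the literature is his drift calculation followed by one of the elementary proofs of Harris' theorem, so we compare the two halves separately.

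*The drift inequality.* The choice of $V$, the formula for $QV$, the bound on the variance, the factorization of $\xi(x)-x$ through the Newton step and the use of Euler's identity are all Hansen's. He converts the drift condition into a condition on an inner product, expands that inner product, estimates two remainder terms and applies an auxiliary matrix inequality. The expansion is closed by means of $c^2\leqslant c$. This confines it to $c\leqslant1$, and a second argument is needed for case (ii) of Corollary 4.2. In (6) the error is separated off before anything is squared, and the whole range $]0,2[$ is handled by locating the eigenvalues of one matrix.

*From drift to ergodicity.* Hansen verifies irreducibility, aperiodicity and smallness of compact sets, and then cites Meyn and Tweedie (1993). The idea of tuning a weight until the kernel becomes a strict contraction is due to Hairer and Mattingly (2011), and we have borrowed it. Their proof identifies the weighted norm modulo constants with a Lipschitz seminorm, and then estimates over pairs of starting points. Cañizo and Mischler (2023, Section 3) work directly with measures, as we do. They first derive a local coupling condition from the Hahn–Jordan decomposition, and then conclude either by a dichotomy on moments or by a $2\times2$ matrix recursion. Estimate (4) involves a single starting point and needs neither the seminorm nor the coupling condition.

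Subtracting a minorizing measure is Doeblin's classical device, and subtracting it on a small set only is standard; see Nummelin (1984). Guibourg *et al.* (2011, Theorem 1) use the latter to bound the essential spectral radius by an expression of the same form as our $\rho$. For finite matrices, bounding a contraction coefficient by the norm of a rank-one modification is known as deflation; see De Pasquale *et al.* (2022, Definition 20 and Lemma 21) and the references there. The particular step in (4) is to subtract $m$ also outside $C$, where $q-m$ may be negative, and to let the slack in the drift inequality absorb the extra $2b$. We have not seen Harris' theorem proved in this way, but claim no novelty for the statement of Theorem 3.1.

## 6. Concluding remarks

Hansen's three theorems on the local linearization have been proved at full strength from elementary linear algebra, basic measure theory and the contraction principle. The proof also shows that $\lambda_{\min}(x)\to\infty$ is unnecessary in his second criterion, where a positive lower bound at infinity suffices. Nor does the scalar $c(x)$ need to converge along rays.

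Positive definiteness of the Hessian at infinity is still required. In particular, we do not settle the ergodicity question for the non-convex quartic potential in Example 4.11 of Hansen (2003).

## Appendix: Markov chain terminology

For a measurable weight $W:\mathbb{R}^k\to[1,\infty[$ and a signed measure $\nu$, put

$$
\|\nu\|_W=\sup_{|f|\leqslant W}|\nu(f)|=\int W\,\mathrm{d}|\nu| .
$$

The map $\nu\mapsto W\nu$ is an isometry from the signed measures of finite $W$-norm onto the Banach space of finite signed measures with the total variation norm. Since $W\geqslant1$, convergence in $W$-norm preserves positivity and total mass. The probability measures that integrate $W$ therefore form a closed, and hence complete, subset.

For a Markov kernel $P$ we write $Pf(x)=\int f(y)P(x,\mathrm{d}y)$ and $\mu P=\int P(x,\cdot)\,\mu(\mathrm{d}x)$. The kernel has *$V$-geometric drift* towards a set $D$ if $PV\leqslant aV+b1_D$ for some $a<1$ and $b<\infty$. It is *$V$-geometrically ergodic* if it has an invariant probability measure $\pi$ and there are $M<\infty$ and $\rho<1$ such that

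$$
\|P^n(x,\cdot)-\pi\|_V\leqslant MV(x)\rho^n\qquad\text{for all }x\in\mathbb{R}^k\text{ and }n\geqslant0 .
$$
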